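# LPARL: The Optimal Cost of Certifying Cumulative Reward for Offline Reinforcement Learning against Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition aggregation allows an offline reinforcement learning (RL) agent to certify its cumulative reward against poisoning. The certificate of COPA (Wu et al., 2022) examines every trajectory that the attacker can induce, and one poisoned training trajectory can induce $2^H$ of them over horizon $H$. We determine how far *any* aggregation protocol can reduce this number. Suppose that $K$ of $u$ subpolicies are poisoned and that the protocol never plays an action trailing the plurality by $G$ or more votes. With $\varepsilon=K/G$, we prove:

1. For protocols that use only the history, or only vote counts, the optimal number is $\exp(\Theta(H\varepsilon))$.
2. A new protocol, LPARL, looks ahead and trims the most influential subpolicies. It achieves $\exp(O(H\varepsilon^2))$ on long horizons, and no protocol does better.
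3. Between these extremes, looking $L$ steps ahead divides the exponent by $\sqrt L$, up to a factor $O(\sqrt{\log(u/K)})$.

For $G$ proportional to $u$, polynomial-size certificates therefore exist up to $K=\Theta(u\sqrt{\log H/H})$ and no further.

## 1 Introduction

An offline RL agent learns from logged trajectories, some of which may come from an attacker. COPA (Wu et al., 2022) trains $u$ subpolicies on disjoint parts of the log and combines their votes by one of three protocols: PARL, TPARL or DPARL. To certify cumulative reward, it searches the tree of trajectories that a poisoned policy could follow and reports the smallest reward found.

This search can take exponential time, and Wu et al. suggest that exhaustive exploration may be unavoidable. However, the size of the tree depends on the protocol, which the defender chooses. We ask how small the best protocol can make it.

**Certification Cost.** We measure a protocol by the number of trajectories that an attacker can induce. A constant policy would make this number one, so we require the protocol to respect decisive votes. This requirement also preserves COPA's other guarantee, per-state action stability.

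**LPARL Protocol.** If actions are chosen one at a time, the attacker can control about an $\varepsilon$ fraction of the choices. LPARL instead scores entire plans. To change the score of a long plan substantially, a poisoned subpolicy must push in the same direction at many steps. For most plans, the effects of each clean subpolicy largely cancel over time. Removing the extreme subpolicies, separately for each plan, thus removes most of the attacker's power.

**Technical Contributions.**

- We prove a lower bound on the cost of reward certification that allows arbitrary memory, public randomness and lookahead.
- We construct LPARL and a certificate that is sound for every seed, even if the attacker knows it. With enough lookahead, its cost matches the lower bound up to a constant in the exponent.
- We show that the improvement needs both lookahead and the identities of the voters.
- For long horizons, the exponent remains optimal when all planning computation is counted.

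## 2 Related Work

COPA extends deep partition aggregation (Levine & Feizi, 2021) to RL. Chen et al. (2022) certify several predictions collectively, and Ghitu & Wicker (2026) certify sequences of generated tokens. These works compute guarantees for particular voting rules, whereas we optimize over all rules. Liu et al. (2025) use differential privacy to certify reward in expectation over training randomness hidden from the attacker. Our lower bounds concern COPA's worst-case guarantee and do not apply to theirs.

The closest mathematical result is due to Vander Woude et al. (2023). For every partition of $\mathbb R^d$ into cells of measure at most one, some $\ell_\infty$ ball of radius $\varepsilon$ meets at least $(1+2\varepsilon)^d$ cells. They also give nearly matching partitions. Our count-based lower bound is a discrete version of their argument. LPARL shows that this barrier can be passed when individual votes are visible.

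Rounding at the scale $1/\sqrt d$ is known for a perturbation fixed *before* the seed is drawn (Kindler et al., 2008). We need to handle all perturbations by $K$ voters at once, with votes that depend on earlier actions. Our construction uses the standard exponential race (see Li & El Gamal, 2018) and first-order approximations to deleting influential data (see Broderick et al., 2020).

Our main lower bound uses the correlation identity behind fingerprinting codes (Tardos, 2008; Dwork et al., 2015). Its $\varepsilon^2$ term reflects the familiar $1/m^2$ rate of such codes against $m$ colluders.

## 3 Certification Criteria

**Offline RL.** As in COPA's reward certification, the environment is deterministic, with initial state $s_0$ and horizon $H$. The number of actions $A\ge2$ is fixed. Positive constants $c,C,C_0,C_1$ depend only on $A$, and $c,C$ may change between occurrences. Logarithms are natural.

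An *instance* consists of the dynamics and the subpolicies $\pi_0,\dots,\pi_{u-1}$. Let $n_a(s)$ be the number of votes for action $a$ at state $s$, and write
$$n(s)=(n_a(s))_a,\qquad \operatorname{gap}_a(s)=\max_b n_b(s)-n_a(s).$$

**Poisoning Attacks.** A *$K$-poisoning* replaces at most $K$ subpolicies arbitrarily. This covers every dataset attack of poisoning size $K$.

Conversely, our lower bounds use only subpolicies that play a fixed action sequence. One inserted trajectory installs such a subpolicy if the learner replays its highest-reward trajectory. As in the tightness proofs of Wu et al., the attacker can choose which partition receives it.

**Protocols.** A protocol maps an instance and a public seed $\omega$ to actions $a_0,\dots,a_{H-1}$. It may simulate the dynamics, but it has no oracle for the true rewards. The seed is independent of the clean instance and known to the attacker.

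**Definition 1 (Faithfulness).** A protocol is *$G$-faithful* if $\operatorname{gap}_{a_t}(s_t)<G$ for every input, seed and step.

Suppose an action leads all others by $\delta\ge G$ clean votes at a state. A faithful protocol then plays it there under every attack of size at most $(\delta-G)/2$. So it retains PARL's per-state certificate up to about $G/2$.

**Definition 2 (Lookahead).** A protocol has *lookahead $L$* if $a_t$ depends on the subpolicies only through their votes at states reachable from $s_0$ in fewer than $t+L$ steps. It is *count-based* if it depends on them only through the vectors $n(s)$.

Every history-dependent protocol has lookahead $1$, and lookahead $H$ permits inspection of the whole episode tree. COPA's three protocols are count-based with lookahead $1$.

**Definition 3 (Certification Cost).** For a protocol, instance and seed, let $N$ be the number of action sequences produced by $K$-poisonings. Define
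$$\mathcal N_L=\inf_{\text{protocol}}\ \sup_{\text{instance}}\ \mathbb E_\omega N,$$
where the infimum is over $G$-faithful protocols with lookahead $L$. Define $\mathcal N_L^{\rm cnt}$ likewise for count-based protocols.

In the *tree environment*, the state is the sequence of past actions, and only the last step gives a reward, in $\{0,1\}$. If one subpolicy is pivotal between two actions at every state, PARL has $N=2^H$ already for $K=1$.

Evaluating the $N$ inducible trajectories gives the exact worst-case reward. In general, a certifier cannot evaluate substantially fewer.

**Proposition 1.** *Fix a protocol, seed and subpolicies in the tree environment. Suppose a certifier knows these, accesses rewards by queries, and outputs a valid lower bound with probability at least $2/3$ for every reward function. If it outputs a positive bound with probability at least $2/3$ when all final rewards are $1$, then it makes at least $N/3$ queries in expectation on that input.*

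All proofs are in Appendix A.

## 4 Certification Process and Its Limits

Throughout, $K\ge1$, $4K\le G\le u/2$ and $1\le L\le H$ are integers, and
$$\varepsilon=K/G,\qquad \Lambda=\log(u/K).$$

**Overview of Theoretical Results.** The following theorem collects our bounds, and Table 1 shows where they are tight.

**Theorem 2.** *We have*
$$cH\Big(\frac{\varepsilon}{\sqrt L}+\varepsilon^2\Big)\ \le\ \log\mathcal N_L\ \le\ CH\Big(\varepsilon\min\Big\{1,\sqrt{\frac\Lambda L}\Big\}+\varepsilon^2\Big).$$
*In contrast, $cH\varepsilon\le\log\mathcal N_L^{\rm cnt}\le CH\varepsilon$ for every $L$.*

**Table 1: Logarithm of the optimal certification cost.**

| Protocol class | Order | Attained by | Analysis |
|---|---|---|---|
| No lookahead ($L=1$) | $H\varepsilon$ | RPARL | tight |
| Count-based, any $L$ | $H\varepsilon$ | RPARL | tight |
| General $L$ | $H(\varepsilon/\sqrt L+\varepsilon^2)$ | LPARL | within $O(\sqrt\Lambda)$ |
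| $L\ge\Lambda/\varepsilon^2$ | $H\varepsilon^2$ | LPARL | tight |

**Corollary 3.** *Let $G=\Theta(u)$ and $H\to\infty$. Then $\mathcal N_H$ is polynomially bounded in $H$ if and only if $K=O(u\sqrt{\log H/H})$. Each of $\mathcal N_1$ and $\mathcal N_H^{\rm cnt}$ is polynomially bounded if and only if $K=O(u\log H/H)$.*

### 4.1 Aggregation Protocols: RPARL, LPARL

Both protocols divide the episode into blocks. A *plan* $y$ is an action sequence for one block. The seed contains an independent rate-one exponential variable $\xi_y$ for each block and plan.

At the start of a block, the protocol assigns weights $w(y)\ge0$ and executes the plan minimizing $\xi_y/w(y)$. Division by zero gives $\infty$, and ties are broken lexicographically.

**Definition 4 (Randomized Partition Aggregation, RPARL).** Blocks have length one, and $w(a)=(G-\operatorname{gap}_a(s_t))_+$.

LPARL is built on a smooth version of the vote. Fix a twice continuously differentiable $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $v\in\mathbb R^A$, put
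$$\alpha_a(v)=\varepsilon+\prod_{b\ne a}\phi\Big(\frac{v_a-v_b}{G}\Big),\qquad q_a(v)=\frac{\alpha_a(v)^2}{\sum_b\alpha_b(v)^2},\qquad F_a=\log q_a.$$

Consider a plan $y=(y_1,\dots,y_\ell)$, and let $x_j$ be the state at which it plays $y_j$. This state depends only on the start of the block and on $y_1,\dots,y_{j-1}$. Define
$$\mu(y)=\prod_{j=1}^\ell q_{y_j}(n(x_j)),\qquad I_i(y)=\sum_{j=1}^\ell\partial_{\pi_i(x_j)}F_{y_j}(n(x_j)),$$
where $\partial_b$ denotes $\partial/\partial v_b$. Thus $\mu$ is a probability distribution on plans, and $I_i(y)$ is the first-order influence of subpolicy $i$ on $\log\mu(y)$.

For $z\in\mathbb R^u$, let $\tau(z)$ be the sum of its $K$ largest and $K$ smallest entries.

**Definition 5 (Lookahead Partition Aggregation, LPARL).** Blocks have length $L$, except that the last may be shorter. The score of a plan is
$$S(y)=\log\mu(y)-\tau(I(y)).$$
Its weight is $e^{S(y)}$ if all its actions have gap below $G$, and $0$ otherwise.

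The plan that follows the plurality has positive weight, so both protocols are well defined and $G$-faithful. RPARL is count-based with lookahead $1$. LPARL has lookahead $L$.

### 4.2 Certification of Cumulative Reward Bound

The main step is to enclose all poisoned scores in one interval computed from the clean votes. For a plan $y$, let $M(y)$ be the sum of the $K$ largest values $|I_i(y)|$, and put
$$\rho_j=\frac{\varepsilon}{\alpha_{y_j}(n(x_j))},\qquad U(y)=\sum_j\rho_j^2.$$
Tildes denote quantities after poisoning.

**Lemma 4.** *There is a constant $C_0$ such that, for every plan and every $K$-poisoning,*
$$|\widetilde S(y)-\log\mu(y)|\le\Delta(y):=2M(y)+C_0U(y).$$

Poisoning changes each gap by at most $2K$. The following weights therefore satisfy $w^-\le\widetilde w\le w^+$ under every attack. For LPARL,
$$w^\pm(y)=\mu(y)e^{\pm\Delta(y)}\,\mathbf 1\big[\operatorname{gap}_{y_j}(x_j)<G\pm2K\text{ for all }j\big].$$
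For RPARL, $w^\pm(a)=(G\pm2K-\operatorname{gap}_a(s_t))_+$.

**Search Algorithm.** Start at $s_0$. At each node, expand the *possible plan set*
$$\mathcal Y=\Big\{y:\ \frac{\xi_y}{w^+(y)}\le\min_z\frac{\xi_z}{w^-(z)}\Big\}.\tag{1}$$
Continue block by block, and return the smallest cumulative reward $\underline J_K$ among the leaves.

**Theorem 5.** *For every instance and seed, the leaves contain every inducible trajectory, so $\underline J_K$ is a valid certificate. The expected number of leaves is at most $(1+8A\varepsilon)^H$ for RPARL, and at most*
$$\exp\Big(CH\big(\varepsilon\sqrt{\Lambda/L}+\varepsilon^2\big)\Big)$$
*for LPARL.*

*Proof sketch.* The expected size of (1) is at most $\sum w^+/\sum w^-$. Under $y\sim\mu$, each clean influence $I_i(y)$ is a martingale sum of typical size $\sqrt\ell/G$. This controls $\mathbb E_\mu e^\Delta$, and through it both sums. No union bound over attacks is needed. The full proof is in Appendices A.2–A.5.

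*Remark.* Every leaf uses only actions with clean gap below $G+2K$. Hence $\underline J_K$ is at least the PARL certificate for poisoning size $K+\lceil G/2\rceil$ computed from the margin-based action sets $A^L$ of Wu et al.

Planning itself takes time exponential in $L$. Balancing it against the search gives the following bound, with real arithmetic and calls to subpolicies, dynamics and rewards at unit cost.

**Corollary 6.** *For a suitable $L$, LPARL can be run and certified in expected time*
$$\operatorname{poly}(u,H)\,\exp\Big(C\big((H\varepsilon)^{2/3}\Lambda^{1/3}+H\varepsilon^2\big)\Big).$$
*For $H\ge\Lambda/\varepsilon^4$, this is $\operatorname{poly}(u,H)\,e^{O(H\varepsilon^2)}$.*

### 4.3 Tightness of the Certification Cost

**Theorem 7.** *For every $G$-faithful protocol with lookahead $L$, there are subpolicies in the tree environment such that*
$$\mathbb E_\omega\log N\ge cH\big(\varepsilon/\sqrt L+\varepsilon^2\big).$$
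*These subpolicies use two actions and depend only on the time step.*

*Proof sketch.* Let groups of at most $K$ subpolicies vote by tossing coins whose bias is hidden and changes at each step. Faithfulness forces the output to correlate with the groups' votes. This correlation forces the output to retain entropy when all groups but one are revealed. An attacker controlling that group can produce every remaining outcome. The full proof is in Appendix A.6.

*Remark (Temporal Aggregation).* TPARL and DPARL may overrule the current vote, so they need not be faithful. They do play any action that has led by $G$ votes at each of the last $W$ states, where $W$ is the maximum window size. Every lookahead-$1$ protocol with this weaker property has an instance with $\mathbb E_\omega\log N\ge c\varepsilon\lfloor H/W\rfloor$.

**Proposition 8.** *Every count-based $G$-faithful protocol, with any lookahead, has an instance with $\mathbb E_\omega N\ge(1+\varepsilon/2)^H$.*

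## 5 Conclusions

Under a constant poisoning fraction, worst-case reward certification is exponential in the horizon for every faithful protocol. The exponent can nevertheless be reduced from order $H$ for PARL to order $H(K/G)^2$, and no further.

Our results are theoretical, the constants are not optimized, and LPARL needs a simulator of the deterministic dynamics. Two questions remain open: whether the factor $\sqrt\Lambda$ is needed at intermediate lookahead, and what the optimal total running time is when $H<\Lambda/\varepsilon^4$.

## A Proofs

### A.1 Reward Queries

*Proof of Proposition 1.* Fix an inducible trajectory $y$, and change only its final reward from $1$ to $0$. A positive bound is now invalid, so it is output with probability at most $1/3$. With the same coins, the executions on the two reward functions agree until $y$ is queried. Hence $y$ is queried with probability at least $1/3$ on the all-ones input. Sum over the $N$ choices of $y$. ∎

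### A.2 Possible Plan Sets

**Lemma 9.** *Let $0\le w^-\le w^+$ and $\sum_yw^-(y)>0$. The set (1) contains the winning plan for every $\widetilde w$ between $w^-$ and $w^+$, and*
$$\mathbb E|\mathcal Y|\le\frac{\sum_yw^+(y)}{\sum_yw^-(y)}.$$

*Proof.* If $y$ wins under $\widetilde w$, then for every $z$,
$$\frac{\xi_y}{w^+(y)}\le\frac{\xi_y}{\widetilde w(y)}\le\frac{\xi_z}{\widetilde w(z)}\le\frac{\xi_z}{w^-(z)}.$$
Next, $\min_{z\ne y}\xi_z/w^-(z)$ is exponential with rate $\sum_{z\ne y}w^-(z)$ and is independent of $\xi_y$. Therefore
$$\Pr[y\in\mathcal Y]\le\frac{w^+(y)}{w^+(y)+\sum_{z\ne y}w^-(z)}\le\frac{w^+(y)}{\sum_zw^-(z)}.$$
Sum over $y$. ∎

### A.3 Poisoned Scores in LPARL

**Lemma 10.** *Let $\rho_a(v)=\varepsilon/\alpha_a(v)\in[\varepsilon/2,1]$.*

*(i) If $\|v'-v\|_\infty\le K$, then for all actions $a,b,b'$,*
$$K|\partial_bF_a(v')|\le C_1\rho_a(v),\qquad K^2|\partial_b\partial_{b'}F_a(v')|\le C_1\rho_a(v)^2.$$

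*(ii) $\sum_aq_a(v)\,\partial_bF_a(v)=0$ for every $b$, and $\sum_aq_a(v)\rho_a(v)^2\le A\varepsilon^2$.*

*(iii) If $\max_bv_b-v_a\ge G-2K$, then $q_a(v)\le C\varepsilon^2$.*

*Proof.* We have $\varepsilon\le\alpha_a\le2$, and an action with the largest coordinate has $\alpha_a\ge1$. Thus $1\le\sum_b\alpha_b^2\le4A$. The first and second partial derivatives of $\alpha_a$ are bounded by $C/G$ and $C/G^2$. The same bounds follow for $\log\sum_b\alpha_b^2$.

For (i), $|\alpha_a(v')-\alpha_a(v)|\le C\varepsilon\le C\alpha_a(v')$, so $1/\alpha_a(v')\le C/\alpha_a(v)$. Hence
$$K|\partial_b\log\alpha_a(v')|\le C\rho_a(v),\qquad K^2|\partial_b\partial_{b'}\log\alpha_a(v')|\le\frac{C\varepsilon^2}{\alpha_a(v')}+\frac{C\varepsilon^2}{\alpha_a(v')^2}\le C\rho_a(v)^2.$$
Now use $F_a=2\log\alpha_a-\log\sum_b\alpha_b^2$ and $\varepsilon\le2\rho_a(v)$.

For (ii), differentiate $\sum_aq_a=1$, and note that $q_a\rho_a^2=\varepsilon^2/\sum_b\alpha_b^2$.

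For (iii), one factor in the product defining $\alpha_a$ has argument at most $-1+2\varepsilon$. Since $\phi$ is Lipschitz and vanishes on $(-\infty,-1]$, we get $\alpha_a\le C\varepsilon$. ∎

*Proof of Lemma 4.* Fix $y$ and omit it from the notation. Let $B$ be a set of exactly $K$ indices containing the poisoned ones. The states $x_j$ are determined by the plan, so poisoning does not change them. At each of them,
$$\widetilde n(x_j)-n(x_j)=\sum_{i\in B}\big(e_{\widetilde\pi_i(x_j)}-e_{\pi_i(x_j)}\big),$$
where $e_a$ is a standard basis vector. This difference has $\ell_\infty$ norm at most $K$ and $\ell_1$ norm at most $2K$.

Combine the poisoned votes with the clean gradients by setting
$$z_i=\sum_j\partial_{\widetilde\pi_i(x_j)}F_{y_j}(n(x_j)).$$
Then $z_i=I_i$ for $i\notin B$. Taylor's theorem and Lemma 10(i) give
$$\Big|\log\widetilde\mu-\log\mu-\sum_{i\in B}(z_i-I_i)\Big|\le CU,\qquad \|\widetilde I-z\|_\infty\le CU/K.$$
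Each order statistic is $1$-Lipschitz in $\ell_\infty$, so $|\tau(\widetilde I)-\tau(z)|\le CU$. Consequently,
$$|\widetilde S-\log\mu|\le\Big|\sum_{i\in B}I_i\Big|+\Big|\sum_{i\in B}z_i-\tau(z)\Big|+C_0U.\tag{2}$$

The first term on the right is at most $M$. For the second, order the indices by $z_i$, and let $T$ consist of the $K$ smallest indices outside $B$ in this order. The set $B\cup T$ contains the $K$ smallest overall, and its other $K$ entries sum to at most the sum of the $K$ largest. Thus $\sum_{i\in B\cup T}z_i\le\tau(z)$, and
$$\sum_{i\in B}z_i-\tau(z)\le-\sum_{i\in T}I_i\le M.$$
Since $\tau(-z)=-\tau(z)$, the same argument for $-z$ gives the lower bound $-M$. Substitute into (2). ∎

### A.4 An Exponential Moment Bound

**Lemma 11.** *For a block of length $\ell$ starting at any state,*
$$\log\mathbb E_{y\sim\mu}e^{\Delta(y)}\le C\big(\varepsilon\sqrt{\ell\Lambda}+\ell\varepsilon^2\big).$$

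*Proof.* Generate $y\sim\mu$ one action at a time, and let $\mathbb E_j$ condition on the actions before $y_j$. Set
$$d_{ij}=K\,\partial_{\pi_i(x_j)}F_{y_j}(n(x_j)),$$
so that $KI_i=\sum_jd_{ij}$. By Lemma 10,
$$\mathbb E_jd_{ij}=0,\qquad |d_{ij}|\le C_1\rho_j,\qquad \mathbb E_j\rho_j^2\le A\varepsilon^2.$$

Fix $\lambda\ge4$. No constant below depends on $\lambda$. For $\sigma\in\{-1,1\}$, define
$$T_{i,\sigma}=\sum_j\min\{\sigma\lambda d_{ij},1\},\qquad \Psi=\frac1K\sum_{i,\sigma}e^{T_{i,\sigma}}.$$
The inequality $e^{\min\{x,1\}}\le1+x+x^2$ holds for all real $x$. Applying it conditionally at each step gives
$$\mathbb E\Psi\le\frac{2u}{K}\exp(C\lambda^2\ell\varepsilon^2).\tag{3}$$

To restore the truncated increments, let $\kappa_j=C_1\rho_j\mathbf 1[\lambda C_1\rho_j>1]$. For every $i$,
$$K|I_i|\le\frac1\lambda\max_\sigma T_{i,\sigma}+\sum_j\kappa_j.$$
Average this over the $K$ indices defining $M$. By convexity of the exponential, the average of $\max_\sigma T_{i,\sigma}$ over those indices is at most $\log\Psi$. Hence
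$$\Delta\le\frac2\lambda\log\Psi+\sum_j\eta_j,\qquad \eta_j=2\kappa_j+C_0\rho_j^2.$$

Since $\kappa_j\le\min\{C_1,\lambda C_1^2\rho_j^2\}$, we have $0\le\eta_j\le C$ and $\mathbb E_j\eta_j\le C\lambda\varepsilon^2$. Boundedness gives $e^{2\eta_j}\le1+C\eta_j$, so
$$\mathbb E\exp\Big(2\sum_j\eta_j\Big)\le\exp(C\lambda\ell\varepsilon^2).\tag{4}$$

Apply Cauchy–Schwarz, the inequality $\mathbb E\Psi^{4/\lambda}\le(\mathbb E\Psi)^{4/\lambda}$, and then (3) and (4). This yields
$$\log\mathbb Ee^\Delta\le\frac2\lambda\log\frac{2u}{K}+C\lambda\ell\varepsilon^2.$$
Choose $\lambda=4+\sqrt{\Lambda/(\ell\varepsilon^2)}$ and use $\log(2u/K)\le2\Lambda$. ∎

### A.5 Cumulative Reward Certification

*Proof of Theorem 5.* The clean plurality plan has positive weight $w^-$, so Lemma 9 applies at every node. By induction over blocks, every poisoned trajectory stays in the search tree. This proves soundness.

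The nodes at the start of a block depend only on the exponential variables of earlier blocks. Bounds on $\mathbb E|\mathcal Y|$ that hold at every state therefore multiply across blocks.

For RPARL, $\sum w^+-\sum w^-\le4AK$ and $\sum w^-\ge G-2K\ge G/2$. Thus $\mathbb E|\mathcal Y|\le1+8A\varepsilon$.

For LPARL, we claim that
$$\log\mathbb E|\mathcal Y|\le C\big(\varepsilon\sqrt{\ell\Lambda}+\ell\varepsilon^2\big).\tag{5}$$
We may assume that $\varepsilon$ is smaller than a constant depending on $A$, since otherwise $|\mathcal Y|\le A^\ell$ suffices.

Let $E$ be the event that every action of $y\sim\mu$ has gap below $G-2K$. Applying Lemma 10(iii) at each step gives
$$\mu(E)\ge(1-C\varepsilon^2)^\ell\ge e^{-2C\ell\varepsilon^2}.$$
By the definition of $w^\pm$ and Cauchy–Schwarz,
$$\sum_yw^+(y)\le\mathbb E_\mu e^\Delta,\qquad \sum_yw^-(y)=\mathbb E_\mu[\mathbf 1_Ee^{-\Delta}]\ge\frac{\mu(E)^2}{\mathbb E_\mu e^\Delta}.$$
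Lemmas 9 and 11 now give (5). There are at most $2H/L$ blocks, each with $\ell\le L$, which proves the bound. ∎

*Proof of Corollary 6.* Computing all weights at a node takes $A^L\operatorname{poly}(u,L)$ time. Choose
$$L=\min\big\{H,\lceil(H\varepsilon)^{2/3}\Lambda^{1/3}\rceil\big\}.$$
If $L=H$, only the root is expanded and the bound follows. Otherwise $H\varepsilon\sqrt{\Lambda/L}\le(H\varepsilon)^{2/3}\Lambda^{1/3}$, and the preceding proof bounds the expected number of nodes at every level. Finally, $(H\varepsilon)^{2/3}\Lambda^{1/3}\le H\varepsilon^2$ when $H\varepsilon^4\ge\Lambda$. ∎

### A.6 Lower Bound for All Protocols

Write $\operatorname{Ent}$ for Shannon entropy.

**Lemma 12.** *Let $Z_1,\dots,Z_L$ be independent and centered, each supported on an interval of length at most $18$. Let $Y\in\{0,1\}^L$ be a function of $Z$, and let $h=\operatorname{Ent}(Y)$. Then*
$$\mathbb E\langle Y,Z\rangle\le16\sqrt L\,\min\{h,\sqrt h\}.$$

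*Proof.* Put $\beta_y=\Pr[Y=y]$, and let $y^*$ be a most likely value. For $\beta_y>0$ and $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
$$\lambda\,\mathbb E[\langle y-y^*,Z\rangle\mid Y=y]\le\log\frac{\mathbb Ee^{\lambda\langle y-y^*,Z\rangle}}{\beta_y}\le\log\frac1{\beta_y}+\frac{81\lambda^2L}{2}.$$
Optimize over $\lambda$ and use $\mathbb E\langle y^*,Z\rangle=0$ to obtain
$$\mathbb E\langle Y,Z\rangle\le9\sqrt{2L}\sum_{y\ne y^*}\beta_y\sqrt{\log(1/\beta_y)}.$$
The sum is at most $\sqrt h$ by Cauchy–Schwarz. It is also at most $h/\sqrt{\log2}$, because $\beta_y\le1/2$ for $y\ne y^*$. Finally, $9\sqrt{2/\log2}<16$. ∎

*Proof of Theorem 7.*

**Construction.** Choose $u'\in\{2G,2G+1\}$ with the same parity as $u$, so that $u'\le u$. Call $u'$ of the subpolicies *free*. Half of the others always vote $0$, and half always vote $1$. Divide the free subpolicies into $m=\lceil u'/K\rceil\le3/\varepsilon$ groups of size at most $K$.

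Draw $p_0,\dots,p_{H-1}$ independently and uniformly from $[1/16,15/16]$. Given $p$, draw independent bits $X_{g,t}\sim\operatorname{Bernoulli}(p_t)$. Group $g$ votes $X_{g,t}$ at every state of depth $t$.

Fix the seed, and define
$$Y_t=\mathbf 1[a_t=1],\qquad Z_{g,t}=\frac{X_{g,t}-p_t}{p_t(1-p_t)}.$$
Then $Y$ is a function of $X$. Given $p$, the $Z_{g,t}$ are independent and centered, with ranges of length at most $256/15<18$.

**Faithfulness forces correlation.** If at most $u'/4$ free subpolicies vote $1$ at depth $t$, action $1$ has gap at least $G$, so $Y_t=0$. If at most $u'/4$ vote $0$, every action other than $1$ has gap at least $G$, so $Y_t=1$.

By Markov's inequality, $\mathbb E[Y_t\mid p]$ is at most $1/4$ when $p_t=1/16$, and at least $3/4$ when $p_t=15/16$. Differentiating the product Bernoulli law gives
$$\frac{\partial}{\partial p_t}\mathbb E[Y_t\mid p]=\sum_g\mathbb E[Y_tZ_{g,t}\mid p].$$
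Averaging over $p_t$ and then over the other biases yields
$$\sum_g\mathbb E[Y_tZ_{g,t}]\ge\tfrac12.\tag{6}$$

**Correlation forces entropy.** Let $J$ be a window of $L$ steps. Let $\mathcal C_{g,J}$ consist of $p$ and all entries of $X$ other than $X_{g,J}$. Define
$$h_J=\frac1m\sum_g\operatorname{Ent}(Y_J\mid\mathcal C_{g,J}).$$
Sum (6) over $t\in J$, and apply Lemma 12 conditionally on each $\mathcal C_{g,J}$. Since $\min\{h,\sqrt h\}$ is concave,
$$L/2\le16m\sqrt L\,\min\{h_J,\sqrt{h_J}\}.$$
With $\theta=\varepsilon\sqrt L/96$, it follows that
$$h_J\ge\max\{\theta,\theta^2\}.\tag{7}$$

**Separated windows add.** Take
$$J_k=\{2(k-1)L,\dots,(2k-1)L-1\},\qquad 1\le k\le r=\Big\lfloor\frac{H+L}{2L}\Big\rfloor.$$
These windows lie within the episode, and $r\ge H/(3L)$. By the lookahead restriction, $Y_{J_1},\dots,Y_{J_{k-1}}$ depend only on columns of $X$ before $J_k$. They are therefore determined by $\mathcal C_{g,J_k}$.

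Write $X_{-g}$ for all rows other than $g$. The chain rule, and the fact that conditioning reduces entropy, give
$$\operatorname{Ent}(Y\mid p,X_{-g})\ge\sum_{k=1}^r\operatorname{Ent}(Y_{J_k}\mid\mathcal C_{g,J_k}).$$

Every value of $Y$ compatible with $X_{-g}$ can be induced by poisoning group $g$. There are at most $N$ such values, so $\mathbb E_X\log N\ge\operatorname{Ent}(Y\mid p,X_{-g})$. Average over $g$ and use (7):
$$\mathbb E_X\log N\ge\frac H{3L}\max\{\theta,\theta^2\}\ge cH\big(\varepsilon/\sqrt L+\varepsilon^2\big).$$
This holds for every seed. Averaging over the seed, some fixed $X$ satisfies the theorem. ∎

For the remark on temporal aggregation, draw $\lfloor H/W\rfloor$ columns and use each for $W$ consecutive steps, with fixed votes on any remaining steps. Define $Y_t$ from the last action played under column $t$. The weaker property still gives (6), and $Y_t$ depends only on columns up to $t$. The proof then applies with $L=1$.

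### A.7 Lower Bound for Count-Based Protocols

*Proof of Proposition 8.* Use the tree environment and let $m=\lceil G/K\rceil+1$. Then $G+1\le mK\le u$ and $m\le2/\varepsilon$. Form $m$ groups of exactly $K$ subpolicies, and split the remaining subpolicies as evenly as possible between the constant actions $0$ and $1$.

For $v\in\{0,\dots,m\}^H$, let the first $v_t$ groups vote $1$ at depth $t$ and the other groups vote $0$. Fix the seed, and let $\Phi(v)_t=\mathbf 1[a_t=1]$. Faithfulness gives $\Phi(v)_t=0$ when $v_t=0$, and $\Phi(v)_t=1$ when $v_t=m$. Therefore
$$z=v-\Phi(v)\in\{0,\dots,m-1\}^H.$$

In instance $z$, the last group always votes $0$. Poison it to vote $\Phi(v)_t$ at depth $t$. The counts become those of instance $v$, so the protocol produces $\Phi(v)$.

The map $v\mapsto(z,\Phi(v))$ is injective. Hence the values of $N$ on the $m^H$ instances $z$ sum to at least $(m+1)^H$. After averaging over the seed, some instance has $\mathbb E_\omega N\ge(1+1/m)^H\ge(1+\varepsilon/2)^H$. ∎

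### A.8 The Optimal Cost

*Proof of Theorem 2.* The lower bounds follow from Theorem 7 with Jensen's inequality, and from Proposition 8. For the upper bound on $\mathcal N_L$, use Theorem 5 with the better of RPARL and LPARL. For $\mathcal N_L^{\rm cnt}$, use RPARL. ∎

*Proof of Corollary 3.* Everything except sufficiency for $\mathcal N_H$ is immediate from Theorem 2. Suppose $H\varepsilon^2=O(\log H)$. Since $G=\Theta(u)$, we have $\Lambda=\log(1/\varepsilon)+O(1)$. If $\varepsilon\ge1/H$, then $H\varepsilon^2\Lambda=O(\log^2H)$. Otherwise $H\varepsilon^2\Lambda\le\varepsilon\Lambda=O(1)$. In both cases, Theorem 2 with $L=H$ gives $\log\mathcal N_H=O(\log H)$. ∎
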